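\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ba}{\setminus}
\DeclareMathOperator{\re}{Re}
\newtheorem*{theo}{Theorem}
\newcommand{\enonce}[2]{\par\medskip\noindent$#1$\quad{\itshape #2}\par\medskip}

\title{A short proof of the theorem of Cand\`es, Romberg and Tao\\
and of Kahane's variant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsection*{Introduction, the CRT theorem and programme}

A signal with few nonzero values can often be found from a small number of its
Fourier coefficients: among all signals having these coefficients, one takes
that of least $\ell^1$ norm. To be precise, let $G=\Z_N$, $N\ge2$, and for
$z:G\to\mathbb C$ put
\[
\hat z(\omega)=\sum_{t\in G}z(t)\,e^{-2\pi i\omega t/N}
\qquad(\omega\in\hat G=\Z_N).
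\]
Given a set $\Omega\subset\hat G$ of observed frequencies, the procedure returns
the signal $x$ exactly when

\enonce{(i)}{$\|x+z\|_1>\|x\|_1$ for every $z\ne0$ with $\hat z|_\Omega=0$.}

\noindent In other words, $\hat x$ is the unique minimal extension of
$\hat x|_\Omega$ in the Wiener algebra. Throughout, $x$ vanishes outside a set
$S$ of $s\ge1$ points. By the triangle inequality, $(i)$ holds for all such $x$
at once under the null space condition

\enonce{(ii)}{$\sum_S|z|<\sum_{G\ba S}|z|$ for every $z\ne0$ with
$\hat z|_\Omega=0$.}

We call $\Omega$ a \emph{random set of size $m$} in either of two cases: it is
uniformly distributed among the subsets of $\hat G$ with $m$ elements, or it
contains each frequency independently with probability $m/N$. The basic result
is that of Cand\`es, Romberg and Tao \cite{CRT}, stated here with the constant
given in \cite{C,K}.

\begin{theo}[CRT]
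Let $x$ be carried by $s$ points, let $M>0$, and let $\Omega$ be a random set of
size $m>22(M+1)\,s\log N$. Then $(i)$ holds with probability $1-O(N^{-M})$.
\end{theo}

Kahane \cite[variants $V'3$ and $V''3$]{K} treated all the signals carried by
$S$ together, and with smaller constants.

\begin{theo}[K]
Fix $s$, $C>1$ and $\delta<(C-1)^2/(4C)$. Let $|S|=s$, and let $\Omega$ be a
random set of size $m\ge(3s+2)\,C\log N$. Then $(ii)$ holds with probability
$1-O(N^{-\delta})$ as $N\to\infty$.
\end{theo}

The explicit form of this estimate, variant $V3$ of \cite{K}, has a factor
exponential in $s$. So Theorem K gives the CRT theorem for fixed $s$, while the
original CRT theorem is uniform in $s$. We shall prove both theorems by one
argument, including the uniformity in the first and the explicit form of the
second. In the CRT theorem the probability of failure will be at most
$9N^{-3M}$, for all $s$ and $N$.

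The earlier proofs construct a dual certificate, that is, a polynomial with
spectrum in $\Omega$ which is close to prescribed phases on $S$ and small
elsewhere. In \cite{CRT} this requires high moments of a random matrix. Kahane
convolves the phases with the idempotent of $\Omega$ and estimates Laplace
transforms at each point of $G$. The simplest proof we know that is uniform in
$s$ is that of Cand\`es and Plan \cite{CP} (see also \cite[Chapter~12]{FR}). It
uses the golfing scheme of Gross \cite{G}: the frequencies are divided into
batches, each successful batch corrects the certificate, and the errors are
controlled by the scalar, vector and matrix Bernstein inequalities.

The proof below uses no certificate, no matrix and no concentration inequality.
We put the possible counterexamples $z$ into a few convex sets, and follow the
minimum of a convex function on such a set while the equations
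$\hat z(\omega)=0$ are imposed one at a time. By Parseval's identity, a new
equation is violated on average by the current minimizer, and the minimum has to
rise. Since the function is bounded, the set soon becomes empty. All that is
used about the Fourier transform is
\begin{equation}\label{fourier}
|\hat z(\omega)|\le\|z\|_1,\qquad
\frac1N\sum_{\omega\in\hat G}|\hat z(\omega)|^2=\sum_G|z|^2 .
\end{equation}

Following the extremum of an entropy under accumulating linear constraints is a
known device in learning theory; see Long and Wu \cite{LW} and Warmuth, Liao and
R\"atsch \cite{WLR}. Our smoothed entropy is a relative of the one in
\cite{GHS}, and the contraction by a factor $1-c/s$ at each draw is of the kind
found by Strohmer and Vershynin \cite{SV} for the randomized Kaczmarz method. In
Fourier sampling, the closest work is that of Burstein, Iosevich and Krause
\cite{BIK}. They combine entropic descent with a counting argument over many
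scales, and recover all signals carried by $s$ points from
$O(s\log(2s)\log(2eN/s))$ frequencies. Because of the second logarithm, their
theorem does not contain the two above. What we add is a way to reach exact
recovery with a single logarithm: the function is quadratic on $S$ and entropic
off $S$, and its growth is counted first additively, then multiplicatively.

The conditions will be linked as follows:
\[
(i)\ \text{or}\ (ii)\ \Longleftarrow\ (iii_v)\ \Longleftarrow\ (iv_v),
\]
where $v$ runs through finitely many test functions on $S$. (The last two are
not the conditions $(iii)$ and $(iv)$ of \cite{K}.) Variant $W1$ is the
deterministic reduction to convex sets. Variant $W2$, the main step, bounds the
probability that $(iv_v)$ fails for independent frequencies, and $W'2$ transfers
the bound to random sets. Variants $W3$ and $W'3$ then give the two theorems.
None of the works cited is used in the proofs. The other variants in \cite{K},
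on idempotents with about $s^2\log N$ frequencies and on the circle, are
separate results and are not discussed.

\subsection*{Deterministic statements, variant $W1$}

Fix two real parameters $\sigma\ge s$ and $\theta>0$, and put
\[
b=1+\frac9{4\theta},\qquad \kappa=b+4 .
\]
For the CRT theorem one may read $\sigma=s$ and $\theta=1$ throughout. Let $B$
be the closed unit ball of the norm
\[
\|z\|=\max\Big(\sqrt\sigma\,\max_S|z|,\ \sum_{G\ba S}|z|\Big).
\]
A \emph{test function} is a function $v:S\to\mathbb C$ with
$\sum_S|v|^2\le\sigma$. We attach to it the compact convex set
\[
K(v)=\Big\{z\in B:\ \re\sum_S z\bar v\ge1\Big\}
\]
and two conditions on $\Omega$:

\enonce{(iii_v)}{$\big|\sum_S z\bar v\big|<\sum_{G\ba S}|z|$ for every $z\ne0$
with $\hat z|_\Omega=0$;}
\enonce{(iv_v)}{no $z\in K(v)$ satisfies $\hat z|_\Omega=0$.}

Let $z\ne0$ satisfy $\hat z|_\Omega=0$, and normalize it by $\|z\|=1$. Condition
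$(iv_v)$ gives $|\sum_S z\bar v|<1$, since otherwise some $e^{i\varphi}z$ would
lie in $K(v)$. If this condition holds for the $s$ test functions
$\sqrt\sigma\,1_{\{t\}}$, $t\in S$, then $\sqrt\sigma\max_S|z|<1$, and the
normalization forces $\sum_{G\ba S}|z|=1$. This proves the first variant.

\enonce{W1}{If $(iv_w)$ holds for $w=v$ and for each $w=\sqrt\sigma\,1_{\{t\}}$,
$t\in S$, then $(iii_v)$ holds.}

We now define the function to be minimized. Put
\[
Q(z)=\sigma\sum_S|z|^2,\qquad \psi(r)=\int_0^r\log(1+8Nu)\,du,
\]
\[
F(z)=Q(z)+\theta\sum_{G\ba S}\psi(|z|)-\theta\log(9N).
\]
As $0\le\psi(r)\le r\log(9N)$ for $0\le r\le1$, we have
\begin{equation}\label{range}
Q-\theta\log(9N)\le F\le Q\le s\qquad\text{on }B.
\end{equation}
We need one other property of $F$: \emph{if $z$ minimizes $F$ on a convex set
$K\subset B$, then}
\begin{equation}\label{convex}
F(y)\ge F(z)+\frac1b\,\|y-z\|_1^2\qquad(y\in K).
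\end{equation}

To see this, consider $\zeta\mapsto\psi(|\zeta|)$ on $\mathbb C=\mathbb R^2$. At
$|\zeta|=r>0$ its Hessian has the eigenvalues
\[
\psi''(r)=\frac1{r+1/(8N)}\qquad\text{and}\qquad\frac{\psi'(r)}r\ge\psi''(r);
\]
the inequality holds because $\psi'(0)=0$ and $\psi''$ decreases. Both tend to
$8N$ as $r\to0$, so the function is $C^2$ on the whole plane. Hence the second
derivative of $F$ at a point $u\in B$, in a direction $d$, is at least
$2\sum_G|d|^2/\rho$, where
\[
\rho=\frac1\sigma\ \text{ on }S,\qquad
\rho=\frac2\theta\Big(|u|+\frac1{8N}\Big)\ \text{ on }G\ba S.
\]
Since $\sum_G\rho\le b$, the Cauchy--Schwarz inequality shows that it is at
least $2\|d\|_1^2/b$. Take $d=y-z$. The first derivative at $z$ in this
direction is nonnegative by minimality, and Taylor's formula on the segment
$[z,y]$ gives \eqref{convex}.

\subsection*{Independent random frequencies, variant $W2$}

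Fix a test function $v$. For $z\in K(v)$, the Cauchy--Schwarz inequality bounds
both $|\sum_S z\bar v|$ and $\sum_S|z|$ by $\sqrt{Q(z)}$. Therefore
\begin{equation}\label{onK}
Q(z)\ge1,\qquad \|z\|_1\le\sqrt{Q(z)}+1\le2\sqrt{Q(z)}\qquad(z\in K(v)).
\end{equation}
We measure the growth of $F$ by means of the increasing convex $C^1$ function
\[
U(r)=e^{r-1}\quad(r\le1),\qquad U(r)=r\quad(r\ge1),
\]
which satisfies $U(r)=\max(1,r)\,U'(r)$. By \eqref{range} and \eqref{onK},
\begin{equation}\label{U}
(9N)^{-\theta}\le U(F)\le s\quad\text{and}\quad U(F)\le Q\,U'(F)
\qquad\text{on }K(v).
\end{equation}

Let $\omega_1,\omega_2,\dots$ be independent and uniformly distributed in
$\hat G$. For $k\ge0$ put
\[
K_k=\{z\in K(v):\ \hat z(\omega_1)=\dots=\hat z(\omega_k)=0\},\qquad
Y_k=\frac1{U(\min_{K_k}F)},
\]
with $Y_k=0$ if $K_k$ is empty.

Fix $\omega_1,\dots,\omega_k$ such that $K_k$ is not empty, let $z$ minimize $F$
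on $K_k$, and put
\[
\xi=\frac{|\hat z(\omega_{k+1})|^2}{Q(z)} .
\]
The point $z$ does not depend on $\omega_{k+1}$, so \eqref{fourier} and
\eqref{onK} give
\begin{equation}\label{xi}
0\le\xi\le4,\qquad
E(\xi\mid\omega_1,\dots,\omega_k)=\frac{\sum_G|z|^2}{Q(z)}\ge\frac1\sigma .
\end{equation}
Every $y\in K_{k+1}$ has $\hat y(\omega_{k+1})=0$, whence
$\|y-z\|_1\ge|\hat z(\omega_{k+1})|$. Thus $F(y)\ge F(z)+Q(z)\,\xi/b$ by
\eqref{convex}. As $U$ is increasing and convex, \eqref{U} yields
\[
U(F(y))\ge U(F(z))+U'(F(z))\,Q(z)\,\frac\xi b\ge U(F(z))\Big(1+\frac\xi b\Big).
\]
Consequently, whether or not $K_{k+1}$ is empty,
\[
Y_{k+1}\le Y_k\Big(1-\frac\xi{b+\xi}\Big)\le Y_k\Big(1-\frac\xi\kappa\Big).
\]
If $K_k$ is empty, then $Y_{k+1}=Y_k=0$. So by \eqref{xi},
\[
E(Y_{k+1})\le q\,E(Y_k),\qquad q=1-\frac1{\kappa\sigma}.
\]
Finally, \eqref{U} shows that $Y_0\le(9N)^\theta$, and that $sY_k\ge1$ whenever
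$K_k$ is not empty. Hence $P(K_k\ne\emptyset)\le sE(Y_k)\le s(9N)^\theta q^k$,
which is the second variant.

\enonce{W2}{For every test function $v$ and every $k\ge0$, the set
$\Omega=\{\omega_1,\dots,\omega_k\}$ fails to satisfy $(iv_v)$ with probability
at most $s\,(9N)^\theta q^k$.}

\subsection*{The two laws of $\Omega$, variant $W'2$}

As in \cite{CRT,K}, we change the law by monotonicity: enlarging $\Omega$
preserves $(iv_v)$. For $k\le N$, complete $\{\omega_1,\dots,\omega_k\}$ to a
set of exactly $k$ elements, choosing uniformly among the completions. The law
of the new set is invariant under the permutations of $\hat G$, so it is
uniform. Thus the bound in $W2$ holds for a uniform set of $k$ elements.

If instead the frequencies are selected independently with probability $m/N$,
then $\Omega$ is uniform given its cardinality. The bound then holds with $q^k$
replaced by $E(q^{|\Omega|})=(1-(1-q)m/N)^N$. Both this number and $q^m$ are at
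most $e^{-(1-q)m}$.

\enonce{W'2}{For every test function $v$, a random set of size $m$ fails to
satisfy $(iv_v)$ with probability at most
$s\,(9N)^\theta\exp\big(-m/(\kappa\sigma)\big)$.}

\subsection*{One signal, variant $W3$}

Take $\sigma=s$. Let $v=x/|x|$ where $x\ne0$, and $v=0$ on the rest of $S$.
This is a test function. Under $(iii_v)$, every $z\ne0$ with
$\hat z|_\Omega=0$ satisfies
\[
\|x+z\|_1\ge\re\sum_S(x+z)\bar v+\sum_{G\ba S}|z|>\|x\|_1 ,
\]
which is $(i)$. By $W1$, it is enough to apply $W'2$ to $s+1$ test functions.

\enonce{W3}{Let $x$ be carried by $s$ points and let $\Omega$ be a random set of
size $m$. For every $\theta>0$, with $\kappa=5+9/(4\theta)$,
\[
P\big((i)\text{ fails}\big)\le s(s+1)\,(9N)^\theta
\exp\Big(-\frac m{\kappa s}\Big).
\]}

Choose $\theta=1$, so that $\kappa=29/4<22/3$. If $m>22(M+1)s\log N$, then
$s<m\le N$, hence $s(s+1)\le N^2$, and
\[
P\big((i)\text{ fails}\big)\le9N^3\,N^{-3(M+1)}=9N^{-3M}.
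\]
This proves the CRT theorem, uniformly in $s$. \qed

\subsection*{All signals carried by $S$, variant $W'3$}

Here we borrow from \cite{K} the rounding of phases to roots of unity. Let
$\mu\ge4$ be an integer, $\gamma=\cos(\pi/\mu)$ and $\sigma=s/\gamma^2$.
Consider the $\mu^s$ test functions $v=\lambda/\gamma$, where $\lambda$ maps $S$
into the $\mu$th roots of unity. For any $z$, one of these $\lambda$ satisfies
$\re(z\bar\lambda)\ge\gamma|z|$ on $S$, and then
$\sum_S|z|\le|\sum_S z\bar v|$. So the $\mu^s$ conditions $(iii_v)$ together
imply $(ii)$. By $W1$ and $W'2$,
\begin{equation}\label{all}
P\big((ii)\text{ fails}\big)\le s(s+\mu^s)\,(9N)^\theta
\exp\Big(-\frac{m\gamma^2}{\kappa s}\Big).
\end{equation}

It remains to choose $\theta$. Suppose that $m\gamma^2\ge3Ds\log N$ with $D>1$,
and take $\theta=(D-1)/(2D)$. Then $9^\theta\le3$ and $\kappa=(19D-10)/(2D-2)$,
so that
\[
\frac{3D}\kappa-\theta-\frac{(D-1)^2}{4D}
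=\frac{(D-1)(5D^2-9D+10)}{4D(19D-10)}>0 .
\]
Since $s\le\mu^s/4$, inequality \eqref{all} gives the last variant.

\enonce{W'3}{Let $\mu\ge4$ be an integer and $D>1$. If $\Omega$ is a random set
of size $m$, with $m\cos^2(\pi/\mu)\ge3Ds\log N$, then
\[
P\big((ii)\text{ fails}\big)\le4s\,\mu^s\,N^{-(D-1)^2/(4D)} .
\]}

Take $D=C$, and choose $\mu$, depending only on $s$, with
$\cos^2(\pi/\mu)\ge3s/(3s+2)$. This proves Theorem K, even for
$\delta=(C-1)^2/(4C)$. \qed

\medskip

Kahane's explicit estimate $V3$ is also a case of $W'3$. It concerns
$m=(3s+2)C\log N$, integers $\mu,\nu\ge4$, and a number $\alpha'>0$ such that
\[
Ca^2c\,(c-2\alpha')=1,\qquad\text{where}\quad
a=\cos\frac\pi\nu,\quad c=1-2\sin\frac\pi{2\mu},
\]
and it asserts that $(ii)$ fails with probability at most
$\nu\mu^s(s+1)N^{-Ca^2\alpha'^2}$. Put $D=Ca^2c^2$. Then $2\alpha'=c(1-1/D)$,
so $D>1$ and $Ca^2\alpha'^2=(D-1)^2/(4D)$. Moreover
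\[
0<c\le1-2\sin^2\frac\pi{2\mu}=\cos\frac\pi\mu ,
\]
so $m\cos^2(\pi/\mu)\ge3Ds\log N$. Thus $W'3$ applies, and the assertion follows
from $4s\le\nu(s+1)$.

\end{document}
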